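# Nonnegativity Can Destabilize the Difference Map for Diffraction Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke's RAAR algorithm relaxes one of Elser's difference maps toward the data. We ask how far its local stability extends to the other standard difference maps, with parameter $0<|\beta|\le1$. We consider noiseless Fourier phase retrieval at regular solutions, those with nonvanishing data that are isolated to first order. With a support constraint, all of these maps are stable, relaxed or not. Once nonnegativity is added, stability at every regular solution and for every relaxation parameter holds exactly when $\beta\in[-1,0)\cup\{1\}$. For each $0<\beta<1$ we construct objects on oversampled rectangular supports for which an open cone of arbitrarily small errors is amplified to a fixed size. The instability survives sufficiently weak relaxation, and the relaxed map can have an attracting false fixed point beside the true object.

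## 1. Introduction

Iterative transform algorithms recover an object from the modulus of its Fourier transform by combining projections onto the data and onto prior constraints. Among them are Elser's difference map [5], its special case the Hybrid Projection Reflection (HPR) algorithm [2], and Luke's Relaxed Averaged Alternating Reflection (RAAR) algorithm [8]. Luke determined the fixed points of RAAR for convex constraints and used this result as a guide to its behavior near a solution. He observed that no comparable analysis existed for the general difference map. He also stressed how much can change when nonnegativity is added to a support constraint.

We show that these two observations are connected. Nonnegativity, even when it is correct, can turn a stable solution of the difference map into an unstable one. This happens with noiseless, oversampled data and with Elser's recommended coefficients, for every $0<\beta<1$. It also happens for difference maps arbitrarily close to HPR. At a regular solution, as defined in Section 2, it never happens for RAAR, for HPR with $0<\beta<2$, or for Elser's map with $-1\le\beta<0$.

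Elser chose his coefficients by replacing the constraints with orthogonal affine subspaces [5], and later treated subspaces in general position [6]. This linearization is unavailable when a nonnegative object vanishes at a pixel of the prescribed support. Local convergence results for the Douglas–Rachford and RAAR algorithms can be found in [3, 4, 7, 9]. For the two-projection family containing HPR, Nilsson, Åkerman and Giselsson [10] found the exact range of convergence on convex problems, and Santamaria [12] allowed variable parameters. Noll [11] obtained nonconvergent orbits in phase retrieval from a specially constructed prior set, whereas our prior is the usual one. The starting point of our construction is taken from Barnett, Epstein, Greengard and Magland [1], who showed that differences of translates of the object are tangent to the data set and lie in a loose support. To our knowledge, the instability, the false fixed points and the stability for $-1<\beta<0$ under nonnegativity are new.

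Section 2 states the algorithms and the main theorem and proves the stability results. Section 3 constructs the examples.

## 2. Phase Retrieval and Relaxed Difference Maps

### 2.1 Phase retrieval

Let $\mathcal L$ be the Euclidean space of real functions on the grid $\mathbb Z_{N_1}\times\mathbb Z_{N_2}$. We write $\hat h$ for the unnormalized discrete Fourier transform, $\check h(z)=h(-z)$, and $e_z$ for the unit vector at the pixel $z$. Given a set $D$ of pixels, $S$ is the space of functions supported in $D$, and $S_+$ is the set of its nonnegative elements. The object is $u_*\in S_+$, and the data determine the set
$$M=\{u\in\mathcal L:\ |\hat u|=|\hat u_*|\}.$$

Suppose that $\hat u_*$ has no zeros. The tangent space of $M$ at $u_*$ is $X=\{u_**k:\ k\text{ odd}\}$, and the orthogonal projector $P$ onto $X$ is given by
$$\widehat{Ph}=\tfrac12\Big(\hat h-\frac{\hat u_*}{\overline{\hat u_*}}\,\overline{\hat h}\Big).\tag{1}$$
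We call $u_*$ *regular* if $\hat u_*$ has no zeros and $X\cap S=\{0\}$. A regular object is an isolated solution even without nonnegativity.

Let $P_C$ denote a projector onto a set $C$, and put $\varphi(h)=P_M(u_*+h)-u_*$. If $\hat h=(\xi_1+i\xi_2)\hat u_*$ with $\xi_1,\xi_2$ real and small, then $\widehat{\varphi(h)}=(e^{i\vartheta}-1)\hat u_*$, where $\vartheta=\arctan(\xi_2/(1+\xi_1))$. Hence $\varphi$ is analytic near $0$, and
$$P\varphi(h)=Ph+O(\|Ph\|\|h\|),\qquad (I-P)\varphi(h)=O(\|Ph\|^2).\tag{2}$$

For $A\in\{S,S_+\}$ and small $h$ we have
$$P_A(u_*+h)=u_*+P_Kh,$$
where $K\subset S$ is a closed convex cone. If $A=S$, then $K=S$. If $A=S_+$, then $K$ consists of the elements of $S$ that are nonnegative wherever $u_*$ vanishes.

### 2.2 Iterative transform algorithms

With Elser's sign conventions, and with $a=\gamma_2$ and $b=-\gamma_1$ in terms of his parameters, the difference map is
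$$\mathcal T=I+\beta\Big(P_A\big((1+a)P_M-aI\big)-P_M\big((1-b)P_A+bI\big)\Big).\tag{3}$$
The *standard* difference map $\mathcal D_\beta$ has $a=b=1/\beta$ [5, Eq. (16)]. The HPR algorithm has $A=S_+$, $a=1/\beta$ and $b=1$. Luke's relaxation is
$$V(\mathcal T,\lambda)=\lambda\mathcal T+(1-\lambda)P_M,\qquad 0<\lambda\le1.$$
RAAR is $V(\mathcal D_1,\lambda)$; our $\lambda$ is called $\beta$ in [8].

The *estimates* of the object at an iterate $u$ are
$$P_Mu\qquad\text{and}\qquad P_A\big((1+a)P_Mu-au\big).$$
We call $V(\mathcal T,\lambda)$ *stable* at $u_*$ if, for every neighborhood $U$ of $u_*$, all orbits that start sufficiently close to $u_*$ remain in $U$ and both of their estimates converge to $u_*$.

**Theorem 2.1.** *Let $0<|\beta|\le1$.*

*(i) Suppose that $A=S$, or that $A=S_+$ and $\beta\in[-1,0)\cup\{1\}$. Then $V(\mathcal D_\beta,\lambda)$ is stable at every regular object, for every $\lambda\in(0,1]$. If $\lambda<1$, nearby orbits converge linearly to the object.*

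*(ii) Suppose that $A=S_+$ and $0<\beta<1$. Let $D$ be a rectangle with at least five columns and two rows, in a grid at least twice as large in each direction. Then there are a regular object $u_*\in S_+$ and a number $\lambda_0<1$ such that $V(\mathcal D_\beta,\lambda)$ is not stable at $u_*$ for any $\lambda\in[\lambda_0,1]$.*

Part (i) is contained in Proposition 2.2, and part (ii) follows from Theorem 3.1.

### 2.3 The stable algorithms: local analysis

Cases (a) and (c) below are local versions of familiar results: compare [10] for (a) and [5, 6] for (c). We prove them so that all the algorithms are compared under the same hypothesis.

**Proposition 2.2.** *Let $u_*$ be regular and $0<\lambda\le1$. Then $V(\mathcal T,\lambda)$ is stable at $u_*$ in each of the following cases:*

*(a) $A\in\{S,S_+\}$, $b=1$, $a>0$ and $0<\beta\max\{1,a\}<2$;*

*(b) $A\in\{S,S_+\}$, $\mathcal T=\mathcal D_\beta$ and $-1\le\beta<0$;*

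*(c) $A=S$, $\mathcal T=\mathcal D_\beta$ and $0<\beta<1$.*

*If $\lambda<1$, nearby orbits converge linearly to $u_*$.*

*Proof.* For small $h$ put
$$h^+=\mathcal T(u_*+h)-u_*,\quad t=Ph,\quad w=h-t,\quad \tilde t=\varphi(h),\quad \tilde w=h-\tilde t.$$
By (2),
$$\tilde t-t=O(\|t\|\|h\|),\qquad \langle\tilde t,\tilde w\rangle=O(\|t\|^2\|h\|).\tag{4}$$
Regularity gives $\|t\|=O(\operatorname{dist}(t,S))$, and then (4) gives $\|t\|=O(\operatorname{dist}(\tilde t,S))$.

In each case we find a norm $\|h\|_\omega^2=\|t\|^2+\omega\|w\|^2$, a constant $c_0>0$ and a residual $\delta=O(\|h\|)$ with two properties. First, $t$ and the errors of both estimates are $O(\delta)$. Second,
$$\|h^+\|_\omega^2\le\|h\|_\omega^2-c_0\delta^2+O(\|h\|\delta^2).\tag{5}$$

These properties suffice. By (4), $\|\tilde t\|_\omega^2=\|h\|_\omega^2-\omega\|w\|^2+O(\|h\|\delta^2)$. Convexity of the squared norm therefore yields, for small $h$,
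$$\|\lambda h^++(1-\lambda)\tilde t\|_\omega^2\le\|h\|_\omega^2-\tfrac12\lambda c_0\delta^2-(1-\lambda)\omega\|w\|^2.$$
Thus small balls are invariant, and $\delta\to0$ along their orbits. Since $\|h\|^2=O(\delta^2+\|w\|^2)$, the convergence is linear when $\lambda<1$.

Below, $\simeq$ denotes equality up to $O(\|h\|\delta^2)$. We call a vector *negligible* if its component in $X$ is $O(\|h\|\delta)$ and its component in $X^\perp$ is $O(\delta^2)$. Adding such a vector to $h+O(\delta)$ changes the squared norm by $O(\|h\|\delta^2)$. We also use the identity $\langle P_Kv,v-P_Kv\rangle=0$.

*(a)* Put $r=\tilde t-P_K(\tilde t-a\tilde w)$ and $\delta=\|r\|$. Then $\delta\ge\operatorname{dist}(\tilde t,S)$, the errors of the estimates are $\tilde t$ and $\tilde t-r$, and $h^+=h-\beta r$. From $\langle\tilde t-r,r-a\tilde w\rangle=0$ and (4) we get $\langle t+aw,r\rangle\simeq\delta^2$. Hence
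$$\|h^+\|_a^2\simeq\|h\|_a^2-2\beta\delta^2+\beta^2\|r\|_a^2.$$
This gives (5) with $\omega=a$ and $c_0=\beta(2-\beta\max\{1,a\})$.

*(b)* Put $\gamma=-\beta$ and
$$r=\tilde t-P_K(\tilde t+\tilde w),\qquad r'=\tilde t-P_K(\tilde t+\tilde w/\gamma),\qquad\delta=\|r\|.$$
The variational inequalities for these two projections give
$$\langle\tilde w+r,\,r'-r\rangle\ge0,\qquad\langle\tilde w+\gamma r',\,r-r'\rangle\ge0.\tag{6}$$
Their sum implies $\|r'\|\le\delta/\gamma$. Again $\delta\ge\operatorname{dist}(\tilde t,S)$, so the errors $\tilde t$ and $\tilde t-r'$ of the estimates are $O(\delta)$.

By (3),
$$h^+=h-\gamma(\tilde t-r')+\gamma\,\varphi\big(\tilde t-\tilde w/\gamma-(1+1/\gamma)r\big).$$
Since $P\tilde w=O(\|h\|\delta)$, the argument of $\varphi$ has component $O(\delta)$ in $X$. By (2), $h^+$ differs by a negligible vector from $h+s$, where
$$s=\gamma r'-(1+\gamma)Pr=Pv+\gamma(I-P)r',\qquad v=\gamma r'-(1+\gamma)r.$$
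The orthogonality identity for $P_K$ gives
$$\langle\tilde t,r\rangle\simeq\langle\tilde w,r\rangle+\|r\|^2,\qquad \gamma\langle\tilde t,r'\rangle\simeq\langle\tilde w,r'\rangle+\gamma\|r'\|^2.$$
Using these relations and then the second inequality in (6), we obtain
$$\begin{aligned}
2\langle h,s\rangle&\simeq2(1+\gamma)\langle\tilde w,r'-r\rangle+2\gamma\|r'\|^2-2(1+\gamma)\|r\|^2\\
&\le2\gamma(1+\gamma)\langle r,r'\rangle-2\gamma^2\|r'\|^2-2(1+\gamma)\|r\|^2\\
&=-\|v\|^2-\gamma^2\|r'\|^2-(1-\gamma^2)\delta^2.
\end{aligned}$$
Now $\|s\|^2\le\|v\|^2+\gamma^2\|r'\|^2$, so for $\gamma<1$ we have (5) with $\omega=1$ and $c_0=1-\gamma^2$. If $\gamma=1$, then $r'=r=-v$ and $\|s\|=\delta$, and we may take $c_0=1$.

*(c)* Put $s_1=(I-P_S)t$, $s_2=P_Sw$ and $\delta^2=\|s_1\|^2+\|s_2\|^2$. Then $t$, $P_Sh$ and the errors of both estimates are $O(\delta)$. If $\varphi$ is replaced by $P$ in both places where it occurs, the step $h^+-h$ becomes
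$$s=-P(s_1+\beta s_2)-(I-P)(\beta s_1+s_2).$$
Since $t\perp w$ and $s_1\perp s_2$, we have $\langle h,s\rangle=-\delta^2$ and $\|s\|^2\le(1+\beta^2)\delta^2$.

The replacement inside $P_S$ causes an error that lies in $S$ and has size $O(\|h\|\delta)$. As $P_Sh=O(\delta)$, it changes $\|h^+\|^2$ by $O(\|h\|\delta^2)$. In the other occurrence, the argument of $\varphi$ has component $t+(1/\beta-1)P(s_1-s_2)=O(\delta)$ in $X$, so that error is negligible. This proves (5) with $\omega=1$ and $c_0=1-\beta^2$. ∎

In particular, RAAR and HPR remain stable when nonnegativity is imposed. In case (b) the cone $K$ is queried twice, but both query points lie on the same ray issuing from $\tilde t$, and (6) ties the two answers together. For $0<\beta<1$ the query points are $\tilde t+\tilde w$ and $\tilde t-\tilde w/\beta$, on opposite rays. The next section exploits this.

## 3. Unstable Objects

Throughout this section $A=S_+$, and the parameters in (3) satisfy
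$$1<b\le1+a,\qquad\beta>0,\qquad\beta a<2,\qquad\beta b<2.\tag{7}$$
This covers $\mathcal D_\beta$ for $0<\beta<1$. It also covers every HPR algorithm with $0<\beta<2$ after an arbitrarily small increase of $b$. We put
$$d=b-1>0,\qquad c=1+a-b\ge0.$$

After a translation, a rectangle as in Theorem 2.1 is
$$D=\{-1,\dots,L_1\}\times\{0,\dots,L_2\},$$
with $L_1\ge3$, $L_2\ge1$, $N_1\ge2L_1+4$ and $N_2\ge2L_2+2$. We single out the pixel $x=(1,0)$ and any pixel $y\in\{1,\dots,L_1-2\}\times\{1,\dots,L_2\}$, and put
$$o=e_x-e_{-x},\qquad \bar o=e_x+e_{-x}.$$
Since $D\cap(-D)=\{0,\pm x\}$, the odd functions in $S$ are the multiples of $o$.

Our objects are $e_0+\eta f$, a bright pixel together with a faint image $f\in S_+$ satisfying $f(x)=f(y)=0$. Let $N$ be the space of even functions that vanish on $D\setminus\{y\}$, and let $\Pi$ be the orthogonal projector onto $N$. Define
$$\Delta=f(y+x)-f(y-x),\qquad\Sigma=f(y+x)+f(y-x),\qquad\nu=-\Pi(f*o).$$
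We have $(f*o)(z)=f(z-x)-f(z+x)$, and the row of $-y$ does not meet $D$. Therefore
$$\nu(\pm y)=\Delta/2,\qquad\|\nu\|^2\le\Delta^2+\rho^2,$$
where $\rho^2$ is the sum of $f^2$ over the first and last columns of $D$. Finally, set
$$\kappa=\frac{d\Delta}{2(1+b)},\qquad\alpha_1=\frac{c\|\nu\|^2+b\kappa\Delta}{d},\qquad\alpha_2=\frac{(1+a)\kappa\Sigma}{a},$$
$$\sigma=\frac{\alpha_2}2-\alpha_1-\frac{1+a}{2}\|\nu\|^2.\tag{8}$$

Our criterion for instability is $\sigma>0$, which forces $\Delta>0$ and $\alpha_1>0$. The first term in (8) is a positive multiple of $\Delta\Sigma$, while the others are $O(\Delta^2+\rho^2)$. The criterion is therefore met by fixing $\Sigma>0$ and taking $0<\rho\le\Delta$ small. For $\mathcal D_\beta$ it is enough that
$$\beta(1-\beta)^2\Delta\Sigma>4(\Delta^2+\rho^2).$$
Apart from its two zeros, $f$ is restricted only at the pixels $y\pm x$ and on the two outer columns.

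**Theorem 3.1.** *Assume (7). Let $f\in S_+$ vanish at $x$ and $y$ and be positive elsewhere on $D$. Suppose that $\sigma>0$, and fix $0<\theta_0<\beta\sigma$. For all sufficiently small $\eta>0$, the object $u_*=e_0+\eta f$ is regular, and the following holds for every $\lambda\in[1-\theta_0\eta^2,1]$.*

*There are a nonempty open cone $\mathcal C_0\subset\mathcal L\setminus\{0\}$ and a number $r_0>0$ such that, for every sufficiently small $h\in\mathcal C_0$, the orbit of $V(\mathcal T,\lambda)$ from $u_*+h$ reaches an iterate which, together with both of its estimates, is at distance at least $r_0$ from $u_*$.*

*Proof.* **Step 1: regularity.** For small $\eta$ the transform $\hat u_*=1+\eta\hat f$ has no zeros. By (1), $P=P_0+\eta P_1+O(\eta^2)$ is analytic in $\eta$, where $P_0$ takes the odd part and
$$P_1h=-\tfrac12(f-\check f)*\check h.$$
The operator $P_1$ is symmetric. Moreover, $P_1o$ is the even part of $f*o$, and $-P_1\bar o$ is the odd part of $f*\bar o$. Consequently $\Pi P_1o=-\nu$, and for $g=g'+\tau(e_y-e_{-y})$ with $g'\in N$,
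$$\langle o,P_1g\rangle=-\langle\nu,g'\rangle,\qquad\langle\bar o,P_1g\rangle=-\tau\Sigma.\tag{9}$$

Suppose that $X\cap S$ contains a unit vector $h_\eta$ for a sequence $\eta\to0$. Along a subsequence, $h_\eta$ tends to a nonzero multiple of $o$. Let $\Pi'$ project onto the even functions vanishing on $D$. Then $0=\Pi'h_\eta=\Pi'(P-P_0)h_\eta$. Dividing by $\eta$ and passing to the limit gives $\Pi'(f*o)=0$. But for $z=(L_1+1,1)$ neither $z$ nor $-z$ lies in $D$, and
$$(f*o)(z)+(f*o)(-z)=f(L_1,1)>0.$$
This contradiction proves regularity.

**Step 2: linearization on a cone.** Let $R=(1+a)P-aI$. Let $Q$ and $Q'$ be the coordinate projectors onto $D\setminus\{x\}$ and $D\setminus\{y\}$, respectively. On the open cone
$$\mathcal C=\{h:\ h(x)<0<h(y),\quad(Rh)(y)<0<(Rh)(x)\}$$
we have $P_Kh=Qh$ and $P_KRh=Q'Rh$. For small $h$ in any closed cone contained in $\mathcal C\cup\{0\}$, the remainder in (2) does not alter these signs. Hence
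$$V(\mathcal T,\lambda)(u_*+h)-u_*=Jh+O(\|h\|^2),\tag{10}$$
where
$$J=\lambda(I+\beta E)+(1-\lambda)P,\qquad E=Q'R-P(bI-dQ).$$
We write $E=E_0+\eta E_1+O(\eta^2)$ and $\lambda=1-\theta\eta^2$. The expansions in $\eta$ below are uniform in $\theta\in[0,\theta_0]$.

**Step 3: a simple eigenvalue near $1$.** The space $N^\perp$ is the sum of $\operatorname{ran}Q'$ and the odd functions. The operator $E_0$ maps into $N^\perp$ and acts separately on each set $\{z,-z\}$. Its restriction to $N^\perp$ has the following blocks.

- On $e_0$ it is $-a$.
- On $e_y-e_{-y}$ it is $-(1+b)/2$.
- On $e_z-e_{-z}$, with $\pm z\notin D$, it is $-b$.
- On the pair $\{x,-x\}$ it has eigenvalues $-d/2$ and $-a$, because
$$\langle o,E_0h\rangle=-d\,h(x),\qquad\langle\bar o,E_0h\rangle=-a\big(h(x)+h(-x)\big).\tag{11}$$
- On each pair with $z\in D\setminus\{y\}$ and $-z\notin D$ it is $\frac12\begin{pmatrix}-a&-c\\1&-b\end{pmatrix}$.

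By (7), all eigenvalues of $I+\beta E_0$ on $N^\perp$ lie in the open unit disc. For the last block this follows from the Schur–Cohn test, since $ab+c>0$, $\beta(a+b)<4$ and $\beta(ab+c)<2(a+b)$.

Let $Y$ be a complement of $\mathbb Ro$ in the odd functions, and put
$$W_\eta=(u_**Y)+\operatorname{ran}Q'+\mathbb R(f*o).$$
At $\eta=0$ this sum is direct, because $\nu\ne0$, and it equals $N^\perp\oplus\mathbb R\nu$. Thus $W_\eta$ has a basis depending analytically on $\eta$ near $0$. It contains $u_**o=o+\eta f*o$, and hence all of $X$. Therefore $J-\lambda I$ maps $\mathcal L$ into $W_\eta$. In particular, $W_\eta$ is invariant and $J$ acts as $\lambda$ on $\mathcal L/W_\eta$.

At $\eta=0$, the number $1$ is a simple eigenvalue of $J$ on $W_0$, with eigenvector
$$h_0=\nu+\kappa(e_y-e_{-y}).$$
Indeed, $Rh_0$ vanishes on $D\setminus\{y\}$, and $(bI-dQ)h_0$ is even because
$$h_0(y)=\frac{b\Delta}{1+b}=b\,h_0(-y).$$
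A simple eigenvalue persists under analytic perturbation. We obtain a real eigenvalue $\Lambda$ of $J$ and an eigenvector $h_*=h_0+\eta h_1+O(\eta^2)$, both analytic in $\eta$. All remaining eigenvalues of $J$ have modulus at most $1$.

**Step 4: expansion of the eigenpair.** Put $q=Q'Rh_*$ and $p=P(bI-dQ)h_*$. The eigenvalue equation reads
$$(\Lambda-1)h_*=\lambda\beta(q-p)-\theta\eta^2(I-P)h_*.\tag{12}$$
Both $q$ and $p$ vanish at $\eta=0$. Also $\Pi q=0$ and $\Pi p=\Pi(P-P_0)p=O(\eta^2)$. Applying $\Pi$ to (12) gives $\Lambda-1=O(\eta^2)$, and then (12) gives $q-p=O(\eta^2)$.

Thus $q$ and $p$ have the same coefficient of $\eta$. This coefficient is odd and lies in $S$, so it equals $\sigma'o$ for some number $\sigma'$. Applying $\Pi$ once more, and using $\Pi P_1o=-\nu$, we find
$$\Lambda=1+(\beta\sigma'-\theta)\eta^2+O(\eta^3).\tag{13}$$

Since $Eh_*=q-p=O(\eta^2)$, we have $E_0h_1+E_1h_0=0$. At the pixels $\pm x$, the vector $E_1h_0$ agrees with $P_1g$, where
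$$g=(cI+dQ)h_0=c\nu+b\kappa(e_y+e_{-y})+(1+a)\kappa(e_y-e_{-y}).$$
By (9),
$$\langle o,E_1h_0\rangle=-d\alpha_1,\qquad\langle\bar o,E_1h_0\rangle=-a\alpha_2.\tag{14}$$
Comparison with (11) yields
$$h_1(x)=-\alpha_1,\qquad h_1(x)+h_1(-x)=-\alpha_2.$$
The coefficient of $\eta$ in $\langle o,q\rangle$ is therefore
$$2\sigma'=\langle o,h_1\rangle+(1+a)\langle o,P_1h_0\rangle=\alpha_2-2\alpha_1-(1+a)\|\nu\|^2=2\sigma.$$

By (13), $\Lambda>1$ for small $\eta>0$. Furthermore $h_*\in\mathcal C$, because
$$\begin{aligned}
h_*(x)&=-\alpha_1\eta+O(\eta^2),& h_*(y)&=\frac{b\Delta}{1+b}+O(\eta),\\
(Rh_*)(x)&=\sigma\eta+O(\eta^2),& (Rh_*)(y)&=\frac\Delta2\Big(\frac d{1+b}-a\Big)+O(\eta),
\end{aligned}$$
and $d\le a$. We also have $Q'Rh_*\ne0$, and $Ph_*\neq0$ since $\kappa\ne0$.

**Step 5: escape.** Fix $\eta$ and $\lambda$, and choose $1<\Lambda'<\Lambda$. Write $h=\xi h_*+h'$, where $h'$ lies in the invariant subspace of the other eigenvalues. Give that subspace a norm $|\cdot|$ in which $J$ has norm at most $\Lambda'$. For small $\epsilon>0$, the closure of
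$$\mathcal C_0=\{h:\ |h'|<\epsilon\xi\}$$
lies in $\mathcal C\cup\{0\}$. On this cone, $\|h\|$, $\|Ph\|$ and $\|Q'Rh\|$ are all comparable to $\xi$.

By (10), one step from a small $h\in\mathcal C_0$ gives
$$\xi^+=\Lambda\xi+O(\xi^2),\qquad|(h')^+|\le\Lambda'\epsilon\xi+O(\xi^2).$$
So there is $\xi_0>0$ such that, as long as $\xi\le\xi_0$, the next error lies in $\mathcal C_0$ and $\Lambda'\xi\le\xi^+\le2\Lambda\xi$. Every orbit starting with such an error reaches a point with $\xi_0<\xi\le2\Lambda\xi_0$. There the errors of the two estimates are $Ph+O(\xi^2)$ and $Q'Rh+O(\xi^2)$. If $\xi_0$ is small enough, their norms and $\|h\|$ exceed a fixed positive multiple of $\xi_0$. ∎

For $\mathcal D_\beta$ with $0<\beta<1$, Proposition 2.2(c) applies to the same object, data and support. Withholding the correct information that the object is nonnegative therefore restores stability.

We turn to the fixed points. For convex constraints with a common point, Luke's formula [8, Theorem 2.2] says that the fixed points of RAAR with $\lambda<1$ are exactly the common points. The next result shows what can happen instead under (7).

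**Proposition 3.2.** *Assume (7). Let $f\in S_+$ vanish at $x$, $-x$ and $y$ and be positive elsewhere on $D$. Suppose that $\sigma>0$, and fix $0<\theta<\beta\sigma$. Let $\eta>0$ be sufficiently small and put $\lambda=1-\theta\eta^2$. For all sufficiently small $\mu>0$, the object*
$$u_*=e_0+\eta f+\mu e_{-x}$$
*is regular and $V(\mathcal T,\lambda)$ is not stable at it. Moreover, $V(\mathcal T,\lambda)$ has an attracting fixed point at distance $O(\mu)$ from $u_*$, at which neither estimate equals $u_*$.*

*Proof.* Let $P$, $R$ and $J$ be the operators of the preceding proof, formed with $\mu=0$. Steps 1, 3 and 4 do not use $f(-x)>0$. Regularity persists under small perturbations, and so does a simple dominant eigenvalue $\Lambda>1$ with an eigenvector in $\mathcal C$. Hence Steps 2 and 5 give instability for small $\mu>0$.

Write $u=u_*+\mu H$ and consider the open region
$$\Omega=\{H\in\mathcal C:\ H(-x)<-1<(RH)(-x)\}.$$
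Let $\tilde Q$ be the coordinate projector onto $D\setminus\{\pm x\}$. Define $\tilde E$ and $\tilde J$ by using $\tilde Q$ in place of $Q$. For $H$ in a compact subset of $\Omega$ and small $\mu$,
$$P_{S_+}u=u_*+\mu(\tilde QH-e_{-x}),$$
while the other projection onto $S_+$ still acts as $Q'$. The iteration in the variable $H$ thus extends smoothly to $\mu=0$, where it is
$$H\mapsto\tilde JH-\lambda\beta d\,Pe_{-x}.\tag{15}$$
We show that $\tilde J$ has spectral radius less than $1$ and that the fixed point of (15) lies in $\Omega$.

Steps 3 and 4 apply to $\tilde J$ with one change. The first relation in (11) becomes
$$\langle o,\tilde E_0h\rangle=-d\big(h(x)-h(-x)\big),\tag{16}$$
and the eigenvalues of that block become $-d$ and $-a$. The vector $h_0$ and the relations (14) are unchanged. The critical eigenvalue is now $1+(\beta\tilde\sigma-\theta)\eta^2+O(\eta^3)$, where
$$2\tilde\sigma=-\alpha_1-(1+a)\|\nu\|^2<0.$$
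Since also $\lambda<1$, the spectral radius of $\tilde J$ is less than $1$.

Let $H$ be the fixed point of (15). The vector $Pe_{-x}$ lies in $W_\eta$, and at $\eta=0$ it lies in $N^\perp$. Its component along the critical eigenvector is therefore $O(\eta)$. The critical eigenvalue differs from $1$ by exact order $\eta^2$, so $\eta H$ is analytic at $\eta=0$, with
$$\eta H=\chi h_0+\eta H_1+O(\eta^2)$$
for some number $\chi$.

Put $q=\eta Q'RH$ and $p=\eta P\big((bI-d\tilde Q)H+de_{-x}\big)$. Both vanish at $\eta=0$, and the fixed point equation is
$$\lambda\beta(q-p)=\theta\eta^2(I-P)\,\eta H.$$
As in Step 4, $q$ and $p$ have a common coefficient $\sigma''o$ of $\eta$, and applying $\Pi$ gives $\beta\sigma''=\theta\chi$. The terms of order $\eta$ in $q-p$ give
$$\tilde E_0H_1+\chi\tilde E_1h_0+\tfrac d2\,o=0.$$
By (14), (16) and the second relation in (11),
$$H_1(x)-H_1(-x)=1-\chi\alpha_1,\qquad H_1(x)+H_1(-x)=-\chi\alpha_2.$$
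It follows that $2\sigma''=\langle o,H_1\rangle-\chi(1+a)\|\nu\|^2=1+2\chi\tilde\sigma$. Solving for $\chi$,
$$\chi=\frac{\beta}{2(\theta-\beta\tilde\sigma)}>0,\qquad0<\sigma''<\tfrac12,\qquad\chi(\alpha_2-\alpha_1)=\frac{\beta(\sigma-\tilde\sigma)}{\theta-\beta\tilde\sigma}>1.$$

Since $h_0(\pm x)=0$, as $\eta\to0$ we have $(RH)(\pm x)\to\pm\sigma''$ and
$$H(x)\to\frac{1-\chi(\alpha_1+\alpha_2)}2<0,\qquad H(-x)\to-\frac{1+\chi(\alpha_2-\alpha_1)}2<-1.$$
At $y$, the vectors $H$ and $RH$ have the signs found in Step 4, because $\chi>0$. Hence $H\in\Omega$ for small $\eta$.

Now fix $\eta$. The implicit function theorem continues $H$ to an attracting fixed point for small $\mu>0$. The errors of its estimates are $\mu PH+O(\mu^2)$ and $\mu Q'RH+O(\mu^2)$. Both are nonzero, since $P_0h_0\ne0$ and $(RH)(x)>0$. ∎

Neither example is caused by the nonconvexity of $M$. The growing orbit $\Lambda^nh_*$ is an exact orbit for the convex pair $(K,X)$. Likewise, the vector $H$ above is an exact nonzero fixed point for the convex sets
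$$\{H\in S:\ H(x)\ge0,\ H(y)\ge0,\ H(-x)\ge-1\}\qquad\text{and}\qquad X,$$
whose only common point is $0$. Luke's fixed point formula therefore fails for these relaxed difference maps.

## 4. Concluding Remarks

Among the standard difference maps with $0<|\beta|\le1$, Theorem 2.1 identifies exactly those that share RAAR's local stability under nonnegativity, at every regular object and for every relaxation parameter. The operator underlying RAAR, $\beta=1$, is the only one with positive $\beta$. In the three-parameter family, each HPR algorithm with $0<\beta<2$ is stable at all regular objects but is a limit of algorithms that are not. Where a standard difference map with $|\beta|<1$ is to be used with nonnegativity, the negative sign carries a local guarantee and the positive sign does not.

The results are local. The growth factor in our examples is $1+O(\eta^2)$, and the false fixed points are close to the true object. We do not claim that an escaping orbit never recovers the object later, or that the instability is common for experimental images. We have also not classified the standard maps with $|\beta|>1$, nor found the least amount of relaxation that stabilizes every regular object when $0<\beta<1$.
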